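# Identification for Multistate Models Subject to Conditionally Independent Reporting Without Event Dates, Delay Data, or Adjudication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reserves and incidence estimates are computed from files in which events arrive late, never arrive, or turn out not to have happened. The usual corrections need data on delays and adjudications, and an assumption about the tail of the delay distribution. We show that in a multistate model the raw file can suffice.

Suppose that the initial state is known, that each report names a transition, and that events are reported independently given the true history. False events are conditionally Poisson and concern transitions out of the true current state. The hazards, delay distributions, and false-event rates are unknown functions of time and the entire unobserved past, subject to Lipschitz bounds. Hazards are bounded below, as are the delay densities at zero. Then the labelled dates on which reports are received identify all these functions, provided the reporting of transitions into absorbing states is known. This proviso is necessary. No event date and no adjudication outcome is needed. The result also holds for reports that carry event dates.

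We construct estimators that are uniformly consistent, and asymptotically normal in smooth parametric submodels. For exactly dated reports and $\beta$-Hölder parameters, $\beta\ge1$, the minimax uniform rate for the hazard of an $m$th jump with unknown reporting is $(\log n/n)^{\beta/(2\beta+m+2)}$. The contamination thus costs one derivative, whatever the value of $m$.

## 1. Introduction

An insurer's liabilities depend on what has happened to the insured, whereas its files show what it has been told. Disease registries face the same gap. At the time of analysis some true events are missing, and some recorded events will eventually be rejected. Often the date of an event is itself unavailable, and only the date of notification is recorded.

For a single event, the file cannot close this gap. Twice as many events, each half as likely to be reported, leave the same record. Without event dates, late events are also confounded with long delays. A multistate process has more structure, since a state must be entered before it is left. When reports can overtake one another, the file contains violations of this rule. This paper shows that, under conditionally independent reporting, those violations determine the reporting mechanism and hence the hazards.

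### 1.1 Relevant literature

Right-truncated delay data identify the delay distribution only up to a factor; see Lagakos, Barraj and De Gruttola (1988) and Kalbfleisch and Lawless (1989). When event dates are missing, back-calculation takes the delay distribution from external sources; see Brookmeyer and Gail (1988). Incomplete adjudication is usually handled by modeling observed adjudication outcomes, as in Cook and Kosorok (2004).

Buchardt, Furrer and Sandqvist (2023) treat delays and adjudication together for general multistate models. They use parametric models for the events, the delays, and the adjudications, and they observe data on all three. They also assume monotone reporting, meaning that events are reported in their order of occurrence. They point out that without this assumption the reported past of an event can differ from its true past, which makes the problem much harder. That case is our subject.

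The closest identification result we know is due to Maier, Häsler and Seifert (2025). For a stationary, time-homogeneous Markov network, they recover constant detection probabilities from the short-time behavior of waiting times. Their detected transitions are exactly dated and never false. Cancer registries use death certificates in a related way to assess completeness (Bullard et al., 2000).

Using one variable to learn about the missingness of another is the shadow-variable idea; see D'Haultfœuille (2010) and, for longitudinal data, Díaz (2026). Identification by operator factorization is familiar from Hu and Schennach (2008). Those works impose completeness, injectivity, or range conditions. Here the required injectivity is derived from the ordering of events, although it is unknown which report belongs to which event.

### 1.2 Model considerations

We let reporting depend on calendar time and on the whole true past, including events that are never reported. We assume neither a Markov property, nor stationary delays, nor a form for the tail of the delay distribution.

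The essential restriction is that reports are independent given the true history. This suits files fed by separate sources, such as hospitals, employers, and public registers. It is an alternative to monotone reporting and does not contain it. Some restriction is unavoidable. With exact dates, no false events, and monotone reporting, the file is itself a possible history, and it could equally be a complete record of that history.

### 1.3 Our contribution

The main result, Theorem 1, identifies the hazards, the reporting distributions, and the false-event rates from the law of the file. It requires the independence, regularity, and labeling conditions of Section 3. When reports name transitions, the labeling condition says that the reporting of transitions into absorbing states is known, and it is necessary. Without absorbing states, no reporting distribution need be known.

Theorem 2 gives consistent estimators in the same generality, and root-$n$ estimators in smooth parametric submodels. Theorem 3 gives the minimax rate over Hölder classes when reports are exactly dated. It rests on an explicit inversion formula for history-dependent deletions and insertions.

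Section 2 gives a motivating example and Section 3 specifies the model. Sections 4–6 concern identification, estimation, and asymptotics. The proofs are in Sections A–C of the Supplementary material below.

## 2. Motivating Example

The following informal argument is not used in the proofs. A subject falls ill at $T_1$ and recovers at $T_2$. Different parties report the two events, at times $R_1\ge T_1$ and $R_2\ge T_2$, and only these times are recorded. Let $f(r_1\mid t)$ be the density of $R_1$ given $T_1=t$, and let $g$ be the joint density of $(T_1,R_2)$. Under conditionally independent reporting, $(R_1,R_2)$ has density
$$\int_0^{r_1\wedge r_2}f(r_1\mid t)\,g(t,r_2)\,dt .$$
On a time grid, this is a lower triangular matrix times an upper triangular matrix. If their diagonals do not vanish, the factors are unique up to diagonal scaling; see Gohberg and Krein (1970) for the operator version. The scaling is fixed by the marginal density of $R_2$, which also counts subjects whose first report is missing. Thus the second report determines the delay distribution of the first event.

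In a general model the number of events is unbounded, reports cannot be matched to events, and some reports are false. The proof therefore works with the generating functional of the whole file and removes one jump at a time.

## 3. Model Specification

Consider a finite state space, a known initial state, and a time window $[0,\tau]$. Let $\mathcal E$ be the set of transitions $(j,k)$, $j\ne k$, each reachable from the initial state. A transition has a *label* in a finite set $\mathcal A$, which is what a report displays. Transitions out of $j$ have distinct labels, forming the set $A(j)$.

An event is a point $x=(t,a)$ of $\mathbb X=[0,\tau]\times\mathcal A$, and $dx$ denotes Lebesgue measure times counting measure. A sequence $h=x_1\cdots x_\ell$ with $t_1\le\dots\le t_\ell$ is *admissible* if its word $a_1\cdots a_\ell$ traces a path from the initial state. We then write $A(h)$ for the labels available at the end of the path. Ties are allowed so that the domains are compact.

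Parameter functions are defined on nonempty admissible sequences and set to zero on inadmissible ones. For such a function $f$ and a sequence $h$, put
$$f_h(s,a)=f\{h_{s-}(s,a)\},$$
where $h_{s-}$ is the part of $h$ strictly before $s$, and juxtaposition is concatenation. The true history $H$ has intensity $\mu_H$. Thus $\mu(hx)$ is the hazard of $x$ after the history $h$.

A true or false event $x=(t,a)$ that occurs after the true history $h$ leaves at most one report $(r,a)$, with $r\in[t,\tau]$. Each label is known to be either *dated* or *undated*, and $r$ is drawn from the sub-probability measure
$$
\begin{cases}
\pi(hx)\,\delta_t(dr)+\varphi(hx;r)\,dr, & a\text{ dated},\\[2pt]
\big\{\pi(hx)+\int_t^r\varphi(hx;u)\,du\big\}\,dr, & a\text{ undated}.
\end{cases}\tag{1}
$$
The missing mass is the probability of no report.

For an undated label, $r$ is the date of receipt and $\pi$ is the delay density at zero. For a dated label, $\pi$ is the probability that the event is on file with its true date at the time of analysis, which may be later than $\tau$. The term $\varphi$ then permits unflagged postdating. We say that reports are *exactly dated* if all labels are dated and $\varphi=0$.

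**Assumption 1.** Given $H$, false events form a Poisson process on $\mathbb X$ with intensity $\kappa_H$. Given all true and false events, they are reported independently according to (1).

By our convention, a false event concerns a transition out of the true current state. For example, a false disability claim is made by an active person. The observation is the set $S\subset\mathbb X$ of reports, with no indication of which are false.

**Assumption 2.** For constants $0<c<L$, we have $\mu\ge c$, $\pi\ge c$, and $\kappa\ge0$ on admissible sequences. For every admissible word, $\mu,\kappa,\pi,\varphi$ are bounded in absolute value by $L$ and are $L$-Lipschitz in their time arguments for the $\ell^1$-distance.

Let $\mathcal E_0\subseteq\mathcal E$ be a possibly empty set of transitions for which $(\pi,\varphi)$ is known. Deaths obtained from a complete register are an example.

**Assumption 3.**

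(i) The label of $(j,k)$ does not belong to $A(k)$.

(ii) Every $(j,k)\in\mathcal E\setminus\mathcal E_0$ has a *witness*: a label in $A(k)$ that belongs neither to $A(j)$ nor to $A(k')$ for any other $(j,k')\in\mathcal E\setminus\mathcal E_0$.

Labels need not reveal the origin of a transition. In the four-state disability model of Buchardt, Furrer and Sandqvist (2023), the labels are destinations and only disability is delayed. Assumption 3 holds there, with reactivation as the witness.

Let $\Theta$ be the set of all $\theta=(\mu,\kappa,\pi,\varphi)$ that satisfy Assumption 2, make (1) a sub-probability measure, and have the known values on $\mathcal E_0$. Write $\|\cdot\|_m$ for the supremum norm over all components and all admissible sequences of length at most $m$.

## 4. Identification

**Theorem 1.**

*(i) Under Assumptions 1–3, the law of $S$ determines $\theta\in\Theta$.*

*(ii) Suppose that the labels are the transitions themselves. Then Assumption 3 holds if and only if every transition into an absorbing state belongs to $\mathcal E_0$. If this fails, then for $c$ small and $L$ large, two elements of $\Theta$ with different hazards give the same law of $S$.*

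The proof is in Section A. Part (i) identifies the law of $H$, and hence the expected value of payments generated by the history in $[0,\tau]$. It identifies the measures (1) with no free normalizing factor, and hence the expected number of incurred but unreported events. Baseline covariates can be included by conditioning on them.

## 5. Estimation

### 5.1 General reports

Let $S_1,\dots,S_n$ be independent copies of $S$, and let $(v_i)_{i\ge1}$ be dense in $C(\mathbb X)$. Put
$$\Phi_i(\theta)=\mathbb E_\theta\prod_{y\in S}\{1-v_i(y)\},$$
and let $\hat\Phi_i$ be the corresponding sample mean. Let $\hat\theta_n$ minimize
$$\sum_i2^{-i}\{1\wedge|\hat\Phi_i-\Phi_i(\theta)|\}$$
over $\Theta$, up to $1/n$. In a parametric submodel $\{\theta_\vartheta:\vartheta\in\Xi\}$, let $\hat\vartheta_n$ minimize $\sum_{i\le d}\{\hat\Phi_i-\Phi_i(\theta_\vartheta)\}^2$.

### 5.2 Exactly dated reports

Here we replace $\kappa$ by the rate $\gamma=\kappa\pi$ of false reports, and write $\theta=(\mu,\omega)$ with $\omega=(\pi,\gamma)$. Take a working value $\omega^\circ=(\pi^\circ,\gamma^\circ)$, and let $v=1/\pi^\circ$ on admissible sequences.

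Let $N$ be the counting measure of $S$. On sequences $\mathbf x=x_1\cdots x_\ell$ with strictly increasing times and $x_1\cdots x_{\ell-1}$ admissible, define the observable signed measure
$$M^{\omega^\circ}(d\mathbf x)=\prod_{i=1}^{\ell}\{N(dx_i)-\gamma^\circ(x_1\cdots x_i)\,dx_i\}\prod_{\substack{y\in S\setminus\mathbf x\\ y\text{ before }t_\ell}}\{1-v_{\mathbf x}(y)\}.\tag{2}$$
Alternating weights are a classical way to undo independent sampling, going back at least to Goodman (1949). In (2) they are evaluated along the candidate history $\mathbf x$, so the true history is not needed.

**Lemma 1.** *The measure $\mathbb E_\theta M^{\omega}$ has density*
$$q_\theta(\mathbf x)=\prod_{i=1}^\ell(\mu\pi)(x_1\cdots x_i)\,\exp\Big\{-\int_{(0,t_\ell]\times\mathcal A}(\mu+\gamma/\pi)_{\mathbf x}(y)\,dy\Big\}.$$

This is the density of the first $\ell$ true jumps times an explicit function of $\omega$. It vanishes when the last label is unavailable, in which case we call the word *impossible*. Impossible words give estimating equations for $\omega$ that do not involve $\mu$, and admissible words then give $\mu$. The estimator $\tilde\theta_n$ matches local polynomial moments of (2) to those of $q_\theta$. It is defined in Section C.2.

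## 6. Asymptotic Properties

Let $\mathbb B$ be the Banach space of quadruples $(\mu,\kappa,\pi,\varphi)$, normed by the supremum over words of their bounds and Lipschitz constants.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) Consistency: For every $m$, $\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta_n-\theta\|_m\to0$.*

*(ii) Asymptotic normality: Let $\vartheta\mapsto\theta_\vartheta\in\Theta$ be defined on an open neighborhood of a compact $\Xi\subset\mathbb R^p$. Suppose that it is injective and continuously differentiable in $\mathbb B$, with injective derivative. For every sufficiently large fixed $d$, $n^{1/2}(\hat\vartheta_n-\vartheta)$ is asymptotically centered normal at every interior point $\vartheta$ of $\Xi$.*

For exactly dated reports, fix $\beta\ge1$, $0<c<1/2$, and $L>1$. Let $\Theta_\beta$ consist of the triples $(\mu,\pi,\gamma)$ with $\mu\ge c$, $c\le\pi\le1$, $\gamma\ge0$, and $\pi=1$ on $\mathcal E_0$, whose components have $\beta$-Hölder norm at most $L$ for every word. This means that $L$ bounds their derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest of these.

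**Theorem 3.** *Let reports be exactly dated, let Assumptions 1 and 3 hold, and fix $m\ge1$. Put $r_n=(\log n/n)^{\beta/(2\beta+m+2)}$. There is a constant $C$ such that, for all large $n$:*

*(i) Upper bound: $\sup_{\theta\in\Theta_\beta}\mathbb E_\theta\|\tilde\theta_n-\theta\|_m\le Cr_n$.*

*(ii) Lower bound: If some admissible word of length $m$ ends with a transition outside $\mathcal E_0$, then every estimator $\bar\mu_n$ satisfies $\sup_{\theta\in\Theta_\beta}\mathbb E_\theta\|\bar\mu_n-\mu\|_m\ge r_n/C$.*

The proofs are in Sections B and C. The usual uniform rate for a function of $m$ variables has exponent $\beta/(2\beta+m)$; see Stone (1982). The extra $2$ is the cost of one differentiation. The reporting of each earlier jump must also be estimated, but these costs do not accumulate.

## 7. Closing Remarks

Under Assumptions 1–3, out-of-order reporting supplies information that is otherwise sought from delay data, adjudication data, and tail assumptions. The conclusion depends on conditional independence. The separation of true and false events also depends on the Poisson assumption, which excludes systematic duplicates.

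We have not obtained nonparametric rates for undated reports, nor treated delay densities that vanish at zero or random observation windows. Efficiency, computation, and finite-sample behavior also remain open. In particular, the constants may be large when reports rarely overtake one another.

---

# Supplementary Material

## A. Identification

### A.1 The generating functional

For a bounded Borel function $V$ on $\mathbb X$ and a sequence $k$ ending in $(t,a)$, put
$$\nu V(k)=\pi(k)V(t,a)+\int_t^\tau\varphi(k;r)V(r,a)\,dr .$$
Write $\int_{(t,s]}d\mathbf z$ for integration over all finite time-ordered sequences in $(t,s]\times\mathcal A$. The sequences of length $|\mathbf z|=i\ge0$ have total mass $\{|\mathcal A|(s-t)\}^i/i!$. For admissible $h$ with no event after $t$, define
$$w^h_{t,s}(\mathbf z)=\prod_i\{\mu(1-\nu V)\}(hz_1\cdots z_i)\,\exp\Big\{-\int_{(t,s]\times\mathcal A}(\mu+\kappa\,\nu V)_{h\mathbf z}(y)\,dy\Big\},$$
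$$G^h_t(V)=\int_{(t,\tau]}w^h_{t,\tau}(\mathbf z)\,d\mathbf z.$$
Then $G_t^h(0)=1$, and $G^h_t(V)$ depends only on the values of $V$ after $t$.

Given $v\in C(\mathbb X)$, let $V=v$ on dated labels and $V(t,a)=\int_t^\tau v(r,a)\,dr$ on undated labels. In both cases $\nu V$ is the integral of $v$ against (1). Conditioning on $H$ and using Assumption 1 gives
$$\mathbb E_\theta\prod_{y\in S}\{1-v(y)\}=G^\emptyset_0(V).\tag{3}$$

**Lemma 2.** *Let $|V|,|V'|\le M$. The following hold with $C$ depending only on $M,L,\tau,|\mathcal A|$.*

*(a) $G^h_t(V)$ is bounded by $C$ and is $C$-Lipschitz in $t$ and in the times of $h$. Moreover,*
$$|G^h_t(V)-G^h_t(V')|\le C\int_{(t,\tau]\times\mathcal A}|V-V'|.$$

*(b) There is a function $K^h_t=K^h_t(\,\cdot\,;V)$ on $[t,\tau]\times\mathcal A$, bounded by $C$ and $C$-Lipschitz, such that for all bounded $W$,*
$$-\partial_\epsilon G^h_t(V+\epsilon W)\big|_{\epsilon=0}=\int_{(t,\tau]\times\mathcal A}WK^h_t .$$
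*For $x=(t,a)$,*
$$K^h_t(t,a)=\pi(hx)\{\mu(hx)G^{hx}_t(V)+\kappa(hx)G^h_t(V)\}.\tag{4}$$
*In particular, $K^h_t(t,a)=0$ if $a\notin A(h)$.*

*Proof.* The integrand $w$ and its Lipschitz constants in $t$, $s$, and the times of $h$ are bounded by $C^{1+|\mathbf z|}$, which is integrable. No smoothness of $V$ is needed, since $V$ is evaluated only at integration variables. Moving an endpoint of $\int_{(t,s]}d\mathbf z$ by $\epsilon$ adds or removes sequences with a point in an interval of length $\epsilon$. These contribute at most $C\epsilon$.

Replacing $V$ by $V'$ changes $w^h_{t,\tau}$ by at most
$$C^{1+|\mathbf z|}\Big\{\sum_i|V-V'|(z_i)+\int_{(t,\tau]\times\mathcal A}|V-V'|\Big\}.$$
Integration proves (a).

For (b), differentiate term by term. The derivative selects a point $y=(s,a)$, either from the product or from the exponent. Split $\mathbf z$ at $s$ and integrate out the later part. If $k$ is the history before $s$, this yields $\Gamma(k,y)\,\nu W(ky)$, where
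$$\Gamma(k,y)=\mu(ky)G^{ky}_s(V)+\kappa(ky)G^k_s(V).$$
Hence we may take
$$
\begin{aligned}
K^h_t(r,a)={}&\int_{(t,r]}w^h_{t,r}(\mathbf z)\,\Gamma\{h\mathbf z,(r,a)\}\,\pi\{h\mathbf z(r,a)\}\,d\mathbf z\\
&+\int_t^r\!\int_{(t,s]}w^h_{t,s}(\mathbf z)\,\Gamma\{h\mathbf z,(s,a)\}\,\varphi\{h\mathbf z(s,a);r\}\,d\mathbf z\,ds .
\end{aligned}
$$
The bounds follow from (a) and the estimates used for it. Setting $r=t$ gives (4). ∎

Every bounded Borel $V$ is an $L^1$-limit of uniformly bounded smooth functions vanishing at $\tau$. By (3) and Lemma 2(a), the law of $S$ therefore determines $G_0^\emptyset(V)$ for all bounded $V$.

Separating the first point $x=(s,a')$ of $\mathbf z$ gives, for every $t$,
$$G^\emptyset_0(V)=D(t)G^\emptyset_t(V)+\int_{(0,t]\times\mathcal A}e(x)G^x_s(V)\,dx,\tag{5}$$
where
$$D(t)=\exp\Big\{-\int_{(0,t]\times\mathcal A}(\mu+\kappa\,\nu V)(x)\,dx\Big\},\qquad e(x)=D(s)\mu(x)\{1-\nu V(x)\}.$$
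If $a\notin A(\emptyset)$, then $D$ and $e$ do not depend on $V(\cdot,a)$. Differentiating (5), taken at $t=\tau$, in such directions gives
$$K^\emptyset_0(t,a)=\int_{(0,t]\times\mathcal A}e(x)K^x_s(t,a)\,dx,\qquad a\notin A(\emptyset).\tag{6}$$

### A.2 Proof of Theorem 1(i)

Suppose that $\theta$ and $\theta'$ have the same functional $G_0^\emptyset$. We show that they agree on sequences of length one, and that they have the same functional $G^x_t$ for every admissible $x=(t,a)$. The latter functional belongs to a model of the same type, started at time $t$ in the state reached by $x$. Induction on the length then proves the theorem.

**Step 1: the reporting distribution of the first jump.** Suppose that $(\pi,\varphi)=(\pi',\varphi')$ for first jumps before time $s_0$. This is vacuous for $s_0=0$. Fix $r\le\tau$ with $s_0<r\le s_0+\epsilon$, where $\epsilon\le1$ is chosen below.

Let $V$ vanish on labels outside $A(\emptyset)$. On $(r,\tau]\times A(\emptyset)$, let it be arbitrary subject to $|V|\le\epsilon$. On $[0,r]\times A(\emptyset)$, define it by $\nu'V=1$. Since $\pi'\ge c$, this is a Volterra equation of the second kind. Its solution is continuous on $[0,r]$ and bounded by a constant $M$ that does not depend on $r$ or $\epsilon$.

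For $t\in[s_0,r]$, the integral of $|V|$ after $t$ is at most $|\mathcal A|(M+\tau)\epsilon$. By Lemma 2(a), we can choose $\epsilon$, independently of $s_0$, so that all $G^h_t(V)\ge1/2$ for these $t$. Equation (4) then gives
$$K^x_t(t,a)\ge c^2/2\quad\text{for admissible }x=(t,a')\text{ and }a\in A(x).\tag{7}$$

Under $\theta'$, the right side of (6) vanishes for $t\le r$. It therefore also vanishes under $\theta$. On $[0,r]$, the function $e$ of $\theta$ is zero before $s_0$ and on transitions in $\mathcal E_0$, because there $\nu V=\nu'V=1$. Thus
$$0=\sum_{a''}\int_{s_0}^te(s,a'')K^{(s,a'')}_s(t,a)\,ds,\qquad s_0\le t\le r,\quad a\notin A(\emptyset),\tag{8}$$
where $a''$ ranges over the labels of first transitions outside $\mathcal E_0$.

Fix one such label $a'$ and let $a$ be its witness. The kernels in (8) are uniformly Lipschitz in $t$, so we may differentiate almost everywhere. By (4) and Assumption 3(ii), only $a''=a'$ contributes a boundary term. By (7),
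$$|e(t,a')|\le C\sum_{a''}\int_{s_0}^t|e(s,a'')|\,ds .$$
Sum over $a'$ and apply Gronwall's inequality. This gives $e=0$, so $\nu V=1$ on $[0,r]\times A(\emptyset)$, including at $r$ by continuity.

Taking $V=0$ after $r$ yields $\pi(r,a')V(r,a')=1=\pi'(r,a')V(r,a')$. Hence $\pi(r,a')=\pi'(r,a')$. For general $V$ we then obtain
$$\int_r^\tau(\varphi-\varphi')\{(r,a');u\}\,V(u,a')\,du=0,$$
so $\varphi=\varphi'$ at $(r,a')$. Finitely many steps of length $\epsilon$, together with continuity, cover $[0,\tau]$.

**Step 2: removing the first jump.** Fix $t\in(0,\tau)$, $a\in A(\emptyset)$, and a bounded $V$ on $(t,\tau]\times\mathcal A$. Put $x=(t,a)$. For $0\le\epsilon<t$, extend $V$ to $V_\epsilon$ by solving
$$\nu V_\epsilon=1-1_{(t-\epsilon,t]\times\{a\}}\quad\text{on }[0,t]\times A(\emptyset),$$
and setting $V_\epsilon=0$ for the other labels on $[0,t]$. These extensions are uniformly bounded. By Step 1, they are the same under $\theta$ and $\theta'$.

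Let $D_\epsilon$ be the corresponding function $D$. Equation (5) becomes
$$G^\emptyset_0(V_\epsilon)=D_0(t)e^{\int_{t-\epsilon}^t\kappa(s,a)ds}\,G^\emptyset_t(V)+\int_{t-\epsilon}^tD_\epsilon(s)\mu(s,a)G^{(s,a)}_s(V_\epsilon)\,ds.$$
By Lemma 2(a), its value and right derivative at $\epsilon=0$ are
$$D_0(t)G^\emptyset_t(V)\qquad\text{and}\qquad D_0(t)\{\kappa(x)G^\emptyset_t(V)+\mu(x)G^x_t(V)\}.\tag{9}$$
Here $D_0(t)>0$ does not depend on $V$, and taking $V=0$ determines it. Consequently $\theta$ and $\theta'$ have the same functional $G^\emptyset_t$ and the same functional
$$\kappa(x)G^\emptyset_t+\mu(x)G^x_t.\tag{10}$$

**Step 3: separating true and false events.** Differentiate (10) at $V=0$ as in Lemma 2(b), and evaluate the continuous density at $(t,a)$. By Assumption 3(i) and (4),
$$K^x_t(t,a)=0,\qquad K^\emptyset_t(t,a)=\pi(x)\{\mu(x)+\kappa(x)\}>0.$$
The second quantity is determined by $G^\emptyset_t$, so $\kappa(x)=\kappa'(x)$. Evaluating (10) at $V=0$ now gives $\mu(x)=\mu'(x)$. Finally, (10) determines $G^x_t$. The endpoints $t=0,\tau$ follow by continuity. ∎

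### A.3 Proof of Theorem 1(ii)

When labels are transitions, the sets $A(j)$ are disjoint. Assumption 3(i) is then automatic, and $(j,k)$ has a witness exactly when $A(k)\neq\emptyset$.

Suppose that $(j,k)\notin\mathcal E_0$ and $k$ is absorbing. Take $\mu=1$ and $\kappa=0$. Outside $\mathcal E_0$, take $\varphi=0$ and a constant $\pi$ so small that (1) has mass at most $1/2$.

Fix a word leading to $j$. After histories with this word, halve the density of the next jump being to $k$ and double its reporting measure. Leave the densities of the other next jumps unchanged, and assign the removed probability to having no further jump. The new hazards are these densities divided by the new survival function. They differ from the old hazards and satisfy Assumption 2 for suitable $c,L$.

The joint measure of a jump to $k$ and its report is unchanged. So is the combined probability of an unreported jump to $k$ and of no further jump, and neither outcome produces another report. The law of $S$ is therefore unchanged. ∎

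## B. Proof of Theorem 2

### B.1 Consistency

Give $\Theta$ the topology generated by the seminorms $\|\cdot\|_m$. It is metrizable, and compact by the Arzelà–Ascoli theorem. Each $\Phi_i$ is continuous, by dominated convergence in (3). By Section A, $\Phi=(\Phi_i)_{i\ge1}$ is injective. Its inverse is therefore uniformly continuous for the metric $\varrho$ used in Section 5.1. Minimizing over a countable dense subset makes $\hat\theta_n$ measurable.

The number $|S|$ is stochastically dominated by a Poisson variable with mean $2L\tau|\mathcal A|$. Each $\hat\Phi_i$ thus has variance $O(1/n)$, uniformly in $\theta$. The inequality
$$\varrho\{\Phi(\hat\theta_n),\Phi(\theta)\}\le2\varrho\{\hat\Phi,\Phi(\theta)\}+1/n$$
and the boundedness of $\Theta$ prove (i). ∎

### B.2 Asymptotic normality

**Lemma 3.** *Let $\theta\in\Theta$ and $\dot\theta\in\mathbb B$, with $\dot\pi=\dot\varphi=0$ on $\mathcal E_0$. Let dots denote derivatives along $\theta+\lambda\dot\theta$ at $\lambda=0$. If $\dot\Phi_i=0$ for all $i$, then $\dot\theta=0$.*

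*Proof.* The series in Section A.1 are analytic in $\lambda$. Lemma 2 uses only upper bounds and Lipschitz constants, so it holds uniformly for complex $|\lambda|\le1$. Identities (5) and (6) also hold, being rearrangements of these series. By Cauchy's formula, dots commute with the bounded limits and the derivatives in $V$ taken in Section A. In particular, $\dot G^\emptyset_0(V)=0$ for every bounded $V$. Also $\dot G^h_t(0)=0$, since $\mu+\lambda\dot\mu$ is a hazard for small real $\lambda$.

Suppose that $\dot\pi=\dot\varphi=0$ for first jumps before $s_0$. Choose $r$ and $V$ as in Step 1, with $\theta'=\theta$. Then $e=0$ on $[0,r]$. Differentiating (6) therefore gives (8) with $e$ replaced by $\dot e=-D\mu\,\dot\nu V$. The Gronwall argument gives $\dot\nu V=0$ at time $r$. Taking $V=0$ after $r$ shows that $\dot\pi=0$ there, and general $V$ then shows that $\dot\varphi=0$. Thus $\dot\nu=0$ for all first jumps.

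The extensions $V_\epsilon$ of Step 2 consequently do not depend on $\lambda$, and both expressions in (9) have derivative zero. It follows that $\dot D_0=0$, $\dot G^\emptyset_t=0$, and
$$\dot\kappa(x)G^\emptyset_t+\dot\mu(x)G^x_t+\mu(x)\dot G^x_t=0.$$
Since $K^x_t(t,a)=0$ for every $\lambda$, the evaluation in Step 3 gives $\dot\kappa(x)=0$. Taking $V=0$ gives $\dot\mu(x)=0$, and then $\dot G^x_t=0$. Induction completes the proof. ∎

By Lemma 3, at each $\vartheta\in\Xi$ finitely many of the gradients of $\Phi_i(\theta_\vartheta)$ span $\mathbb R^p$. The corresponding moments form an injective immersion on an open neighborhood of $\vartheta$. Cover $\Xi$ by finitely many such neighborhoods.

The pairs in $\Xi^2$ that lie in no common neighborhood form a compact set of distinct pairs. By injectivity of $\Phi$, finitely many further moments separate them. Hence $\vartheta\mapsto\{\Phi_i(\theta_\vartheta)\}_{i\le d}$ is an injective immersion on $\Xi$ for large $d$.

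Consistency follows by compactness. Let $\mathbf J$ be the Jacobian of this map at the true interior point. The first-order condition gives
$$n^{1/2}(\hat\vartheta_n-\vartheta)=(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top n^{1/2}\{\hat\Phi_i-\Phi_i(\theta_\vartheta)\}_{i\le d}+o_P(1).$$
The central limit theorem proves (ii). ∎

## C. Exactly Dated Reports

Constants in this section depend only on $c,L,\beta,\tau$, the labeled graph, and the lengths under consideration.

### C.1 An expansion, and proof of Lemma 1

Fix an admissible $h=x_1\cdots x_{\ell-1}$ and an event $x=(t,a)$ with $t>t_{\ell-1}$, where $t_0=0$. Let $h^-$ be $h$ without its last event, and put
$$\Lambda(h,t)=\prod_{i<\ell}(\mu\pi)(x_1\cdots x_i)\exp\Big\{-\int_{(0,t]\times\mathcal A}(\mu_h+\gamma_hv_h)\Big\}\in[1/C,C].$$
Let $\epsilon^\pi_i$ and $\epsilon^\gamma_i$ be the suprema of $|\pi-\pi^\circ|$ and $|\gamma-\gamma^\circ|$ over sequences of length at most $i$ that consist of a prefix of $h$ and one more event. They are zero for $i\le0$.

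**Lemma 4.** *The measure $\mathbb E_\theta M^{\omega^\circ}$ has density*
$$
\begin{aligned}
u(hx)={}&\Lambda(h,t)(\mu\pi+\gamma-\gamma^\circ)(hx)+\sum_{a'\in A(h)}\int_{t_{\ell-1}}^t(\pi^\circ-\pi)\{h(s,a')\}J_{a'}(s,t)\,ds\\
&+(\gamma-\gamma^\circ)(h)J_0(t)+R(t),
\end{aligned}\tag{11}
$$
*where the last two terms are absent if $\ell=1$. The functions $J_{a'}(s,\cdot)$ and $J_0$ have bounds and Lipschitz constants at most $C$. Those of $R$ are at most $C(\epsilon^\pi_{\ell-1}+\epsilon^\gamma_{\ell-2})$. If $a\notin A(h)$, then*
$$
\begin{aligned}
J_{a'}(s,s)&=\Lambda(h,s)\,(\mu/\pi^\circ)\{h(s,a')\}\,(\mu\pi+\gamma)\{h(s,a')(s,a)\},\\
J_0(t_{\ell-1})&=\Lambda(h^-,t_{\ell-1})\,(\mu\pi+\gamma)\{h^-(t_{\ell-1},a)\}.
\end{aligned}\tag{12}
$$

*Proof.* Condition on $H$, and let $N^*$ be its counting measure. Each report selected in (2) is true or false. By independence and the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the conditional mean of (2) is
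$$\prod_{i\le\ell}\{\pi_H(x_i)N^*(dx_i)+(\gamma_H-\gamma^\circ_h)(x_i)dx_i\}\prod_{\substack{z\in H\setminus hx\\ z\text{ before }t}}(1-\pi_Hv_h)(z)\;e^{-\int_{(0,t]\times\mathcal A}\gamma_Hv_h}.$$
Let $I\subseteq\{1,\dots,\ell-1\}$ index the factors in which $N^*$ is chosen. Let $\mathbf z$ list the other true jumps before $t$, and let $k$ be the ordered union of $\mathbf z$ and $(x_i)_{i\in I}$. Integrating against the density of $H$ gives
$$
\begin{aligned}
u(hx)=\sum_I\int_{(0,t]}&\prod_{i\in I}(\mu\pi)_k(x_i)\prod_{i\notin I,\ i<\ell}(\gamma_k-\gamma^\circ_h)(x_i)\prod_{z\in\mathbf z}\{\mu_k(1-\pi_kv_h)\}(z)\\
&\times e^{-\int_{(0,t]\times\mathcal A}(\mu_k+\gamma_kv_h)}\,\{(\mu\pi+\gamma)(kx)-\gamma^\circ(hx)\}\,d\mathbf z .
\end{aligned}
$$

Call the points of $\mathbf z$, and the $x_i$ with $i\notin I$ and $i<\ell$, *discrepancies*. Before the first discrepancy, $k$ and $h$ coincide. Its factor is therefore $\mu(\pi^\circ-\pi)/\pi^\circ$ or $\gamma-\gamma^\circ$, with all functions evaluated at the same history.

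The four terms of (11) collect, in order:

1. the configuration with no discrepancy;
2. those whose first discrepancy is after $t_{\ell-1}$;
3. those whose first discrepancy is $x_{\ell-1}$;
4. those whose first discrepancy is earlier.

After the difference $\pi^\circ-\pi$ or $\gamma-\gamma^\circ$ is extracted, the integrand has bound and Lipschitz constant in $t$ at most $C^{1+|\mathbf z|}$. The asserted bounds follow as in Lemma 2. In (12) the interval following the first discrepancy is empty, so only one configuration remains. ∎

When $\omega^\circ=\omega$, only the first term of (11) survives, and it equals $q_\theta$. This proves Lemma 1.

### C.2 The estimator

Choose $b\asymp(\log n/n)^{1/(2\beta+m+2)}$ with $\tau/b$ an integer, so that $b^\beta\asymp r_n$. For $\ell\le m+1$, consider the grid cubes $B=\mathbf t_B+b(0,1]^\ell$ whose sides $B_1,\dots,B_\ell$ are distinct subintervals of $[0,\tau]$ in increasing order. Every ordered vector of times lies within $Cb$ of such a cube.

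Let $\psi(\mathbf s)=\prod_is_i(1-s_i)$. For each cube, each admissible or impossible word of length $\ell$, and each multi-index $|\alpha|<\beta$, define
$$g_\alpha(\mathbf t_B+b\mathbf s)=b^{-\ell}\psi(\mathbf s)\mathbf s^\alpha$$
on that word and cube, and zero elsewhere. Let $\mathcal G$ contain these functions. For impossible words, let it also contain $\partial_tg_\alpha$ if $\ell\le m$ and $b\,\partial_tg_\alpha$ if $\ell=m+1$. Here $t$ is the last time coordinate.

On $B$, the measure (2) depends on $\omega^\circ$ only through its values on a set $T_B$. This set consists of the admissible sequences of length $i\le\ell$ whose first $i-1$ times lie in $B_1,\dots,B_{i-1}$. Only the last time is free. Hence, for $b^\beta\le\epsilon\le1$, the set is covered by $C\epsilon^{-1/\beta}$ convex pieces of diameter $\epsilon^{1/\beta}$.

Rounding Taylor coefficients on each piece shows that the possible $\omega$ have $\epsilon$-entropy at most
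$$C\epsilon^{-1/\beta}\log(2/\epsilon)\tag{13}$$
in the supremum norm on $T_B$. Let $\mathcal N_B$ be a $b^\beta$-net of minimal size. Its entropy satisfies (13) for all $\epsilon\in(0,1]$, since below $b^\beta$ its cardinality gives the bound.

For $\theta'\in\Theta_\beta$, let $\omega'_B\in\mathcal N_B$ be nearest to $\omega'$. With $B$ the cube of $g$ and $M_i$ computed from $S_i$, put
$$\Delta_n(\theta')=\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\int g\,dM_i^{\omega'_B}-\int g\,q_{\theta'}\Big|.$$
Let $\tilde\theta_n$ minimize $\Delta_n$ up to $1/n$. The criterion depends on $\theta'$ only through finitely many net points and a finite-dimensional vector. The minimization can therefore be restricted to a fixed countable set, which ensures measurability. Let $\Delta$ be the criterion with the sample mean replaced by its expectation under $\theta$.

### C.3 Stability

**Lemma 5.** *Let $f$ have $\beta$-Hölder norm at most $2L$, and let $\rho$ be measurable with $1/C\le\rho\le C$ on $B$. At all ordered time vectors within $Cb$ of $B$,*
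$$|f|\le C'\Big(b^\beta+\max_\alpha\Big|\int g_\alpha\rho f\Big|\Big).$$

*Proof.* Let $P(\mathbf s)=\sum_\alpha c_\alpha\mathbf s^\alpha$ be the rescaled Taylor polynomial of $f$ at $\mathbf t_B$, with coefficient vector $\mathbf c$. It approximates $f$ to order $b^\beta$ near $B$. Equivalence of norms on polynomials gives
$$\sum_\alpha c_\alpha\int g_\alpha\rho f=\int\psi P\rho f\,d\mathbf s\ge|\mathbf c|^2/C'-C'b^\beta|\mathbf c|.$$
This bounds $|\mathbf c|$, and hence $f$. ∎

**Proposition 1.** *For small $b$, $\Delta(\theta)\le Cb^\beta$. Moreover, for every $\theta'\in\Theta_\beta$,*
$$\|\theta'-\theta\|_m\le C\{b^\beta+\Delta(\theta')\}.$$

*Proof.* On each cube, apply Lemma 4 with $\omega^\circ=\omega'_B$. Since $\psi$ vanishes on the boundary, $\int(\partial_tg_\alpha)u=-\int g_\alpha\partial_tu$.

If $\theta'=\theta$, all the differences in (11) are $O(b^\beta)$. Thus $|u-q_\theta|\le Cb^\beta$. On impossible words the first term vanishes, and also $|\partial_tu|\le Cb^\beta$. This proves the first claim.

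For the second claim, put $\delta=b^\beta+\Delta(\theta')$, $P_\ell=\|\pi-\pi'\|_\ell$, and $Q_\ell=\|\gamma-\gamma'\|_\ell$, with $P_0=Q_0=0$.

*Reporting probabilities.* Let $\Psi(t)$ be the supremum of $|\pi-\pi'|$ over sequences of length $\ell$ ending by time $t$. Only words ending outside $\mathcal E_0$ contribute. Take such a word and replace its last label $a'$ by the witness $a$. The new word is impossible.

By (12), $\rho=J_{a'}(t,t)$ lies in $[1/C,C]$. For every other label $a''\in A(h)$, either $J_{a''}(t,t)=0$ or the transition lies in $\mathcal E_0$, where $\pi^\circ=\pi$. Differentiating (11) gives, almost everywhere,
$$\partial_tu=\rho\,(\pi'-\pi)\{h(t,a')\}+O\Big(b^\beta+P_{\ell-1}+Q_{\ell-1}+\int_0^t\Psi\Big).$$
For $\ell\le m$, Lemma 5 yields
$$\Psi(t)\le C(\delta+P_{\ell-1}+Q_{\ell-1})+Cb\Psi(\tau)+C\int_0^t\Psi .$$
The middle term accounts for cubes that extend beyond $t$. Apply Gronwall's inequality and absorb that term for small $b$. For $\ell=m+1$, the same argument applies with $\delta/b$ in place of $\delta$. Thus
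$$P_\ell\le C(\delta+P_{\ell-1}+Q_{\ell-1})\quad(\ell\le m),\qquad bP_{m+1}\le C(\delta+bP_m+bQ_m).\tag{14}$$

*False reports.* Take an admissible word of length $\ell\le m$ and repeat its last label. The new word is impossible by Assumption 3(i). Consider a cube near $(t_1,\dots,t_\ell,t_\ell)$, on which the last two times differ by at most $Cb$. By (12) and the Lipschitz bound, $J_0\in[1/C,C]$ there for small $b$. Equation (11) gives
$$u=J_0(t)(\gamma-\gamma')(h)+O(b^\beta+P_\ell+Q_{\ell-1}+bP_{\ell+1}).$$
Lemma 5 yields $Q_\ell\le C(\delta+P_\ell+Q_{\ell-1}+bP_{\ell+1})$. Insert (14) and absorb the term $CbQ_\ell$. Induction on $\ell$ gives $P_m+Q_m\le C\delta$.

*Hazards.* Now let $\Psi(t)$ be the supremum of $|\mu-\mu'|$ over sequences of length $\ell\le m$ ending by time $t$. On admissible words, (11) gives $u=q_\theta+O(\delta)$. The formula for $q_\theta$ then gives
$$u-q_{\theta'}=\frac{q_\theta}{\mu}(\mu-\mu')+O\Big(\delta+\|\mu-\mu'\|_{\ell-1}+\int_0^t\Psi\Big).$$
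Here $q_\theta/\mu\in[1/C,C]$. Lemma 5 and the same Gronwall argument show that $\|\mu-\mu'\|_\ell\le C(\delta+\|\mu-\mu'\|_{\ell-1})$. Induction completes the proof. ∎

### C.4 Proof of Theorem 3(i)

Let $Z=\sup_{\theta'}|\Delta_n(\theta')-\Delta(\theta')|$. Then $\Delta(\tilde\theta_n)\le\Delta(\theta)+2Z+1/n$. By Proposition 1, it suffices to show that $\mathbb EZ\le Cb^\beta$.

Fix $\ell\le m+1$. Consider the statistics $F_{g,\omega}=\int g\,dM^\omega$ with $\omega\in\mathcal N_B$ and $g$ equal to $g_\alpha$ or $b\,\partial_tg_\alpha$. There are at most $Cb^{-\ell}$ such $g$, and $|g|\le Cb^{-\ell}$.

Realize the report times of each subject as a subset of a Poisson process $\Pi$ of rate $2L|\mathcal A|$, and set
$$Y_B=C^{1+|\Pi|}\,b^{-\ell}\prod_{i\le\ell}\{\Pi(B_i)+b\}.$$
Definition (2) gives
$$|F_{g,\omega}|\le Y_B,\qquad|F_{g,\omega}-F_{g,\omega'}|\le Y_B\sup_{T_B}|\omega-\omega'|.$$
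The sides of $B$ are disjoint, so $\mathbb EY_B^p\le C_pb^{\ell-p\ell}$ for every integer $p\ge1$.

Let $\mathbb P_n$ denote the sample mean and put $\sigma_n^2=\max_B\mathbb P_nY_B^2$. For large $n$ we have $nb^\ell\ge1/b$. Rosenthal's inequality with $p=2\ell$ gives
$$\mathbb E|\mathbb P_nY_B^2-\mathbb EY_B^2|^p\le Cb^{-\ell p}(nb^\ell)^{-p/2}\le Cb^{-\ell p+\ell}.$$
Summing over the cubes shows that $\mathbb E\sigma_n^2\le Cb^{-\ell}$.

Apply symmetrization and, conditionally on the data, Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). By (13) and $\beta\ge1$,
$$
\begin{aligned}
\mathbb E\max_{g,\omega}|\mathbb P_nF_{g,\omega}-\mathbb EF_{g,\omega}|
&\le\frac{C\,\mathbb E\sigma_n}{n^{1/2}}\int_0^1\{\log(1/b)+\epsilon^{-1/\beta}\log(2/\epsilon)\}^{1/2}d\epsilon\\
&\le C\Big(\frac{\log n}{nb^\ell}\Big)^{1/2}.
\end{aligned}
$$
The functions in $\mathcal G$ carry an additional factor $1/b$ only when $\ell\le m$. Therefore
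$$\mathbb EZ\le\frac Cb\Big(\frac{\log n}{nb^m}\Big)^{1/2}+C\Big(\frac{\log n}{nb^{m+1}}\Big)^{1/2}\le Cb^\beta .\qquad∎$$

### C.5 Proof of Theorem 3(ii)

Let $a_1\cdots a_m$ be the word in the statement. Define a baseline by $\mu=1$ and $\gamma=0$, with $\pi=1/2$ on this word and $\pi=1$ on all others. For $h$ with word $a_1\cdots a_{m-1}$, put $f(h,t)=\exp\{-|A(h)|(t-t_{m-1})\}$.

There are at least $b^{-m}/C$ cubes $B$ on which $t_{m-1}\le\tau/3$ and $\tau/2\le t_m\le2\tau/3$. Fix a nonzero smooth $\chi$ with compact support in $(0,1)^m$. For each such cube, let $\zeta(\mathbf t)=\epsilon b^{\beta+1}\chi\{(\mathbf t-\mathbf t_B)/b\}$. Modify the baseline by setting, for $a\in A(h)$,
$$\mu\{h(t,a)\}=\frac{f+1_{\{a=a_m\}}\partial_t\zeta}{f-\zeta},\qquad\pi\{h(t,a_m)\}=\frac{f}{2(f+\partial_t\zeta)} .$$
For small fixed $\epsilon$ and small $b$, these parameters lie in $\Theta_\beta$. Their hazards differ from each other, and from the baseline, by at least $\epsilon b^\beta/C$ in $\|\cdot\|_m$.

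The survival function after $h$ is $f-\zeta$, which is unchanged at $\tau$. The densities of all reported next jumps are also unchanged. The density of an unreported jump $a_m$ becomes $f/2+\partial_t\zeta$.

Now reveal all labels, all reporting indicators, and all jump times except the time of an unreported $m$th jump. The file $S$ is a function of these data. Their likelihood ratio against the baseline is $1$ unless that jump is unreported.

In the latter case, let $U$ be the next jump time, or $\tau$ if there is none, and let $q$ be the number of transitions out of the state entered. Integration by parts shows that the likelihood ratio minus one is
$$\frac{\zeta(h,U)-q\int_{t_{m-1}}^U\zeta(h,t)e^{-q(U-t)}dt}{\tfrac12\int_{t_{m-1}}^Uf(h,t)e^{-q(U-t)}dt}.$$
Whenever the numerator is nonzero, $U-t_{m-1}\ge\tau/6$, so the denominator is bounded below. The first term in the numerator is $O(\epsilon b^{\beta+1})$ and vanishes outside an event of probability $O(b^m)$. The second is $O(\epsilon b^{\beta+2})$ and vanishes outside an event of probability $O(b^{m-1})$.

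The $\chi^2$-divergence for one subject is thus at most $C\epsilon^2b^{2\beta+m+2}$. The Kullback–Leibler divergence for $n$ files is then at most $C\epsilon^2\log n$. For small $\epsilon$, this is less than one tenth of the logarithm of the number of alternatives. By Fano's method (Tsybakov, 2009, Theorem 2.5), every estimator errs by at least half the separation, with probability bounded away from zero, under one of these parameters. This proves the lower bound. ∎
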